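\documentclass[onecolumn,11pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{construction}{Construction}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\tr}{tr}

\title{Nonlinear Algebraic Strategies for Coded Matrix Multiplication: Optimality of MatDot for Fixed $m$ and a Separation for Three Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
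\maketitle

\begin{abstract}
MatDot codes recover the product of two $N\times N$ matrices from any $2m-1$ workers that each store $2N^2/m$ symbols. The problem they were designed for asks only that encoding and decoding be cheap, whereas the published matching converse assumes a linear code. We prove a converse for all algebraic strategies over an infinite field, allowing joint nonlinear encoding, arbitrary rational functions at the workers, and nonlinear decoding. For fixed $m$, a strategy that tolerates a straggler with recovery threshold below $2m-1$ must perform, at its master and fusion nodes, a constant fraction of the multiplications of a full matrix product. For $n$ separately encoded matrices and linear decoding, we show that the known threshold $m^{\lceil n/2\rceil}+m^{\lfloor n/2\rfloor}-1$ is exactly optimal. Here linearity does matter. For odd $n\ge3$, characteristic other than two, and any $\eta>0$, we construct codes with $O(N^{2+\eta})$ decoding operations and threshold $O(m^{(n+1)/2-\gamma}\log N)$, where $\gamma=\gamma(\eta)>0$ and $m\le N^{\gamma/n}$.
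\end{abstract}

\section{Introduction}
Large computations are now spread over many machines, and a handful of slow or failed machines can determine the running time of the whole job~\cite{dean}. Coded computation protects against these stragglers by giving the machines redundant tasks, so that any sufficiently large subset of them determines the answer. The subject descends from algorithm-based fault tolerance~\cite{abft}, and its recent development~\cite{lee,poly} has sought fundamental limits along with constructions.

This paper concerns the limits of coded matrix multiplication. A master node encodes $N\times N$ matrices, each worker stores the equivalent of a $1/m$ fraction of the input, and a fusion node decodes the product. The \emph{recovery threshold} is the number of responses that always suffices. Dutta, Fahim, Haddadpour, Jeong, Cadambe and Grover~\cite{matdot} lowered the threshold $m^2$ of Polynomial codes~\cite{poly} to $2m-1$ with MatDot codes. For a product of $n$ matrices they achieved $m^{\lceil n/2\rceil}+m^{\lfloor n/2\rfloor}-1$.

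The problem posed in~\cite{matdot} does not require linearity. It requires that the master and fusion nodes do much less arithmetic than a worker. Some such condition is necessary, since a fusion node that can afford a matrix product can download the inputs from $m$ workers and multiply them itself. This also makes a converse difficult. No purely information-theoretic argument can exclude threshold $m$. One has to show that a strategy with a low threshold contains a matrix multiplication algorithm in its encoder or decoder.

We prove such a statement for two matrices, and we show that three matrices behave differently. All our results concern exact algebraic strategies over an infinite field, with at least one straggler to be tolerated. Our contributions are as follows.
\begin{itemize}
\item After setting up the model in Section~\ref{sec:model}, we show in Section~\ref{sec:two} that MatDot codes are optimal for fixed $m$. Any threshold below $2m-1$ costs the master and fusion nodes a constant fraction, depending on $m$, of a full matrix product. When $m=N^{o(1)}$, MatDot codes remain asymptotically optimal among strategies that save a power of $N$ over a full product.
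\item In Section~\ref{sec:linear}, we show that the $n$-matrix code of~\cite{matdot} has exactly the optimal threshold when the matrices are encoded separately and the fusion node is linear.
\item In Section~\ref{sec:tracedot}, we construct \emph{TraceDot codes}, which have linear encoders and a nonlinear fusion node of nearly quadratic complexity. For odd $n\ge3$, in characteristic other than two, they beat the limit of Section~\ref{sec:linear} by a small power of $m$, provided that $m$ lies between a power of $\log N$ and a small power of $N$.
\end{itemize}

The closest earlier work is that of Yu, Maddah-Ali and Avestimehr~\cite[Theorem~2]{entangled}. They prove that $2m-1$ is optimal when each worker multiplies one linear combination of blocks of each input and the fusion node forms linear combinations of the results. For nonlinear codes over finite fields they obtain optimality within a factor of two. Makkonen and Hollanti~\cite{makkonen} give converses for linear codes with security constraints. Jeong et al.~\cite{approx} show that threshold $m$ suffices for approximate recovery, so exactness is essential. Matrix chains have since been studied with multivariate codes~\cite{chain}, but we know of no published converse matching the $n$-matrix code.

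We use several ideas from elsewhere. Passing from a circuit to its second-order terms is Strassen's technique~\cite{strassen}. The covers of Section~\ref{sec:two} are an approximate version of the objects that define noncommutative rank~\cite{fortin}, and our chains of covers are modeled on Harder--Narasimhan filtrations~\cite{hn}. TraceDot codes interpolate parity on a narrow band of weights, as in Alman and Williams's proof that Hadamard matrices are not rigid~\cite{alman}. Their straggler protection is Lagrange coding~\cite{lagrange}.

\section{System model and problem statement}\label{sec:model}

\subsection{System model}
Throughout, $\F$ is an infinite field and $m\ge2$ is an integer. The inputs are $\bD^{(1)},\dots,\bD^{(n)}\in\F^{N\times N}$, and there are $P$ workers. A \emph{circuit} uses the operations $+,-,\times,\div$ and constants from $\F$.

\begin{definition}[Algebraic strategy]\label{def:strategy}
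An algebraic strategy with recovery threshold $k$ has three parts.
\begin{enumerate}
\item[(i)] The \emph{master node} is a circuit that reads all the inputs and produces a \emph{share} of at most $nN^2/m$ field elements for each worker.
\item[(ii)] Each \emph{worker node} returns a finite list of rational functions of its share. Neither their number nor their complexity is restricted.
\item[(iii)] For every set of $k$ workers, the \emph{fusion node} has a circuit that computes $\bD^{(1)}\cdots\bD^{(n)}$ from their responses.
\end{enumerate}
Correctness is an identity of rational functions of the inputs. No denominator may vanish identically as a function of the inputs.
\end{definition}

\begin{definition}[Central cost]
The central cost $\mu$ is the number of multiplications and divisions in the master circuit, plus the largest such number in a fusion circuit. Additions and multiplications by constants are not counted.
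\end{definition}

\begin{definition}[Separate encoding and linear fusion]
The encoding is \emph{separate} if each share consists of $n$ lists of at most $N^2/m$ elements, the $j$-th depending only on $\bD^{(j)}$. The fusion node is \emph{linear} if it outputs linear combinations of the response symbols.
\end{definition}

Operations such as rounding, or extracting digits of a field element, are outside this model.

\subsection{Problem statement}
Let $R(N)$ be the bilinear complexity of $N\times N$ matrix multiplication over $\F$. This is the least number of products, each of a linear form in $\bA$ with a linear form in $\bB$, whose span contains the entries of $\bA\bB$. The task of a MatDot worker has bilinear complexity between $R(N)/m$ and $R(N)$. For fixed $m$, we therefore read the complexity requirement of~\cite{matdot} as $\mu=o(R(N))$. The problem is to find the least threshold $k<P$ under this requirement.

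One has $R(N)\ge N^{\omega}$, where $\omega$ is the exponent of matrix multiplication~\cite{bcs}. Recent preprints announce that $\omega=9/4$ over $\mathbb{C}$~\cite{openai1,openai2}. Our proofs do not use this. It implies that the requirement is met by every real or complex strategy whose master and fusion nodes use, say, $O(N^{2.24})$ operations.

\section{Optimality of MatDot codes}\label{sec:two}
In this section $n=2$, and the inputs are called $\bA$ and $\bB$. We state the converse, illustrate it on three workers, and then prove it.

\begin{theorem}\label{thm:two}
Let $0<\epsilon<1$. If an algebraic strategy for two matrices has recovery threshold $k<P$ with $k+1\le(1-\epsilon)2m$, then its central cost satisfies
\[
\mu\ \ge\ (2m+1)^{-30\epsilon^{-1}\ln(2/\epsilon)}\,R(N).
\]
\end{theorem}

\begin{corollary}\label{cor:two}
Consider algebraic strategies for two matrices with $k<P$, and let $N\to\infty$.
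\begin{enumerate}
\item[(a)] If $m$ is fixed and $\mu=o(R(N))$, then $k\ge2m-1$ for large $N$.
\item[(b)] Suppose that $\mu\le N^{-c}R(N)$ for a fixed $c>0$. If $m\log^2m=o(\log N)$, then $k\ge 2m-1$ for large $N$. If $m=N^{o(1)}$, then $k+1\ge(2-o(1))m$.
\end{enumerate}
\end{corollary}
\begin{proof}
Take $\epsilon=1/(2m)$ for the exact bounds, and an arbitrary fixed $\epsilon$ for the last one.
\end{proof}

When $m$ divides $N$, MatDot codes attain $2m-1$ with $\mu=0$. At central cost $R(N)$, threshold $m$ is possible. Thus, for fixed $m$, neither the threshold nor the order of the cost in part (a) can be improved.

\subsection{A motivating example}

\begin{example}[$P=3$, $k=2$]
Suppose that each worker stores $\alpha N^2$ linear forms in $\bA$ and as many in $\bB$. Let $K_i$ and $K_i'$ be the kernels of the two encodings at worker $i$. On $K_1\times K_3'$, neither worker 1 nor worker 3 sees both matrices. A fusion node that hears from these two must do all the multiplying itself. The same is true on $K_2\times K_3'$, so at twice the cost it can multiply on $(K_1+K_2)\times K_3'$.

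Since workers 1 and 2 determine the product, $K_1\cap K_2=0$. The dimensions of $K_1+K_2$ and $K_3'$ therefore add up to at least $3(1-\alpha)N^2$. This exceeds $N^2$ by a constant factor when $\alpha<2/3$. We will see that multiplication on such a pair of subspaces is as hard, up to a constant, as the full product. \hfill$\blacksquare$
\end{example}

With more workers, the pair of subspaces will come from an iterative procedure. We first reduce an arbitrary strategy to linear algebra.

\subsection{From strategies to covers}
A \emph{product} is a bilinear form $u\otimes v$, where $u$ and $v$ are linear forms. Let $\mathcal X=\F^{N\times N}\oplus\F^{N\times N}$ be the input space. Let $\cT_N$ be the space of bilinear forms on $\mathcal X\times\mathcal X$ spanned by the entries of
\begin{equation}\label{eq:polar}
T\big((\bA,\bB),(\bA',\bB')\big)=\bA\bB'+\bA'\bB .
\end{equation}

\begin{lemma}\label{lem:linearize}
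Consider a strategy with $P=k+1$ workers and central cost $\mu$. There are subspaces $U_i\subseteq\mathcal X^*$ of dimension at most $2N^2/m$, and a space $\cG$ spanned by at most $2P\mu$ products, such that
\[
\cT_N\subseteq\cG+\sum_{i\ne j}U_i\otimes U_i\qquad\text{for every }j\in\{1,\dots,P\}.
\]
\end{lemma}
\begin{proof}
Choose an input $z_0$ at which no denominator of the strategy vanishes. Expand each quantity $f$ computed by the strategy as
\[
f(z_0+\alpha z+\beta z')=f_0+\alpha f'(z)+\beta f'(z')+\alpha\beta f''(z,z')\pmod{\alpha^2,\beta^2}.
\]
Here $f'$ is linear and $f''$ is bilinear. Inputs and constants have $f''=0$, and $f\mapsto f''$ is linear. Moreover,
\[
(fg)''=f_0g''+g_0f''+f'\otimes g'+g'\otimes f'.
\]
For a quotient $h=f/g$, this rule applied to $f=hg$ expresses $h''$ through $f''$, $g''$ and two products. So each counted operation contributes two products. Let $\cG$ be the span of these products over the master circuit and the $P$ fusion circuits.

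Let $E_1,E_2,\dots$ be the symbols in the share of worker $i$, and let $U_i$ be the span of the $E_a'$. Each $E_a''$ lies in $\cG$. By the chain rule, a response $f=\phi(E_1,E_2,\dots)$ satisfies
\[
f''=\sum_a(\partial_a\phi)\,E_a''+\sum_{a,b}(\partial_a\partial_b\phi)\,E_a'\otimes E_b'\ \in\ \cG+U_i\otimes U_i,
\]
with the derivatives evaluated at the share of $z_0$. Hence every output $f$ of the fusion circuit that omits worker $j$ has $f''\in\cG+\sum_{i\ne j}U_i\otimes U_i$. For the entries of $\bA\bB$, these forms are the entries of~\eqref{eq:polar}.
\end{proof}

The space $\cG$ may have dimension far above $N^2$, so we cannot expect to remove it by restricting the inputs. Instead, we carry it along.

\begin{definition}[Cover]
Let $\cW$ be a space of bilinear forms on $\mathcal X\times\mathcal Y$, where $\mathcal X$ and $\mathcal Y$ are any finite-dimensional spaces. A pair of subspaces $U\subseteq\mathcal X^*$, $V\subseteq\mathcal Y^*$ is a \emph{$\rho$-cover} of $\cW$ if the restriction of $\cW$ to $U^\perp\times V^\perp$ lies in the span of at most $\rho$ products. The \emph{size} of the cover is $\dim U+\dim V$.
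\end{definition}

A $\rho$-cover remains one when $U$ or $V$ is enlarged. A pair that is a $\rho$-cover of $\cW$ and a $\rho'$-cover of $\cW'$ is a $(\rho+\rho')$-cover of $\cW+\cW'$.

\begin{lemma}\label{lem:uncross}
If $(U,V)$ is a $\rho$-cover and $(U',V')$ is a $\rho'$-cover of $\cW$, then $(U\cap U',V+V')$ and $(U+U',V\cap V')$ are $(\rho+\rho')$-covers of $\cW$.
\end{lemma}
\begin{proof}
On $(U\cap U')^\perp=U^\perp+U'^\perp$, choose a linear map $\pi$ with $\pi z\in U^\perp$ and $z-\pi z\in U'^\perp$. For $w\in\cW$ and $z'\in V^\perp\cap V'^\perp$, write $w(z,z')=w(\pi z,z')+w(z-\pi z,z')$, and apply one cover to each term. The second claim is symmetric.
\end{proof}

The next lemma turns a small cover of $\cT_N$ into a matrix multiplication algorithm.

\begin{lemma}\label{lem:hard}
Let $0<\delta\le1$. If $\cT_N$ has a $\rho$-cover of size at most $2N^2(1-\delta)$, then $R(N)\le150\rho/\delta^3$.
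\end{lemma}
\begin{proof}
Let $(U,V)$ be the cover, and put $X=U^\perp$ and $Y=V^\perp$. Then $\dim X+\dim Y\ge2N^2(1+\delta)$.

\emph{Separating the two matrices.} Fix $\lambda\in\F\setminus\{0,1\}$ and let $\iota(\bA,\bB)=(\bA,\lambda\bB)$. Since $T(\iota z,\iota z')=\lambda T(z,z')$, the map $T$ needs at most $\rho$ products on $\iota X\times\iota Y$ as well. By Lemma~\ref{lem:uncross}, it needs at most $2\rho$ products on each of
\[
(X+\iota X)\times(Y\cap\iota Y)\qquad\text{and}\qquad(X\cap\iota X)\times(Y+\iota Y).
\]
One of these pairs has total dimension at least $2N^2(1+\delta)$. The space $X+\iota X$ is the direct sum of the projections of $X$ to the two summands of $\mathcal X$, and $X\cap\iota X$ is the direct sum of its intersections with them. The same holds for $Y$. So the chosen pair has the form $(X_1\oplus X_2)\times(Y_1\oplus Y_2)$. One of $(X_1,Y_2)$ and $(Y_1,X_2)$ has total dimension at least $N^2(1+\delta)$. Call it $(\mathcal A,\mathcal B)$. By~\eqref{eq:polar}, ordinary matrix multiplication on $\mathcal A\times\mathcal B$ needs at most $2\rho$ products.

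\emph{Filling out the subspaces.} Let $t=\lceil4/\delta\rceil$. For $g=(g_1,\dots,g_t)\in(\F^{N\times N})^t$, define
\[
\Phi_g:\mathcal A^t\to\F^{N\times N},\qquad\Phi_g(\bA_1,\dots,\bA_t)=\sum_ag_a\bA_a .
\]
Choose $g$ so that $\Phi_g$ has the largest rank. Then every $\Phi_{g'}$ maps $\ker\Phi_g$ into $\operatorname{im}\Phi_g$, by an observation of Flanders~\cite{flanders}. Indeed, suppose that $z\in\ker\Phi_g$ and $\Phi_{g'}z\notin\operatorname{im}\Phi_g$, and let the vectors $\Phi_gz_i$ form a basis of the image. The vectors $(\Phi_g+\theta\Phi_{g'})z_i$ and $\Phi_{g'}z$ are independent at $\theta=0$, and hence at some $\theta\ne0$. They all lie in the image of $\Phi_{g+\theta g'}$, contradicting maximality.

Let $I$ be the span of all rows of all components of elements of $\ker\Phi_g$. It follows that $\operatorname{im}\Phi_g$ contains every matrix with rows in $I$. Also
\[
t\dim\mathcal A-N^2\le\dim\ker\Phi_g\le tN\dim I,
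\]
so $\dim I\ge(\dim\mathcal A)/N-N/t$. Symmetrically, there are matrices $h_1,\dots,h_t$ and a space $I'$ with $\dim I'\ge(\dim\mathcal B)/N-N/t$ such that $\sum_b\mathcal Bh_b$ contains every matrix with columns in $I'$.

\emph{Extracting the product.} If $\bA$ has rows in $I$ and $\bB$ has columns in $I'$, write $\bA=\sum g_a\bA_a$ and $\bB=\sum\bB_bh_b$, with $\bA_a\in\mathcal A$ linear in $\bA$ and $\bB_b\in\mathcal B$ linear in $\bB$. Then $\bA\bB=\sum_{a,b}g_a(\bA_a\bB_b)h_b$ needs at most $2t^2\rho$ products.

The pairing of $I$ with $I'$ has rank $N_0\ge\dim I+\dim I'-N\ge\delta N/2$. Choose an $N_0\times N$ matrix $\bY$ with rows in $I$ and an $N\times N_0$ matrix $\bZ$ with columns in $I'$ such that $\bY\bZ$ is the identity. Any product of an $N\times N_0$ matrix $\bA_0$ with an $N_0\times N$ matrix $\bB_0$ equals $(\bA_0\bY)(\bZ\bB_0)$. Therefore
\[
R(N)\le\lceil2/\delta\rceil\cdot2t^2\rho\le\frac3\delta\cdot2\cdot\frac{25}{\delta^2}\,\rho .\qedhere
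\]
\end{proof}

The main lemma says that a strategy which tolerates a straggler with little storage yields a small cover.

\begin{lemma}\label{lem:main}
Let $U_i\subseteq\mathcal X^*$ and $V_i\subseteq\mathcal Y^*$ for $1\le i\le P$, with $\sum_i\dim U_i\le x$ and $\sum_i\dim V_i\le y$, where $x,y>0$. Let $\cG$ be spanned by at most $\rho_0$ products, and let $\cT$ be a space of bilinear forms with
\begin{equation}\label{eq:redundant}
\cT\subseteq\cG+\sum_{i\ne j}U_i\otimes V_i\qquad\text{for every }j.
\end{equation}
Let $M$ and $J$ be positive integers. If every $(P+2)^J\rho_0$-cover of $\cT$ has size at least $r$, then
\[
\frac{xy}{x+y}\ \ge\ \Big(1-(1+2/M)^{-J}\Big)\Big(r-\frac xM\Big).
\]
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Discard workers until $P=k+1$, and apply Lemma~\ref{lem:linearize}. Then~\eqref{eq:redundant} holds with $\cT=\cT_N$, $V_i=U_i$, $\rho_0=2P\mu$ and $x=y=4N^2(1-\epsilon)$. Put
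\[
\delta=\epsilon/4,\qquad M=\lceil8/\epsilon\rceil,\qquad J=M\lceil\log_3(2/\epsilon)\rceil .
\]
Since $(1+2/M)^M\ge3$, we have $(1+2/M)^{-J}\le\epsilon/2$.

Suppose that $(P+2)^J\rho_0<\delta^3R(N)/150$. By Lemma~\ref{lem:hard}, we may take $r=2N^2(1-\epsilon/4)$ in Lemma~\ref{lem:main}. As $x/M\le\epsilon N^2/2$, this gives
\[
2N^2(1-\epsilon)\ge2N^2(1-\epsilon/2)^2,
\]
which is false. Hence
\[
R(N)\le1200\,(2/\epsilon)^3\cdot2P\cdot(P+2)^J\mu .
\]
Write $\ell=\ln(2/\epsilon)\ge\ln2$. We have $P+2\le2m+1$ and $J\le18\ell/\epsilon$. Also $2P\le(2m+1)^{3\ell}$ and $1200(2/\epsilon)^3\le5^{9\ell}\le(2m+1)^{9\ell}$. The three exponents add up to at most $30\ell/\epsilon$.
\end{proof}

\section{More than two matrices with a linear fusion node}\label{sec:linear}
Lemma~\ref{lem:main} allows unequal storage on its two sides. This is what is needed for longer products.

\begin{theorem}\label{thm:linear}
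Let $n\ge2$. An algebraic strategy for $n$ matrices with separate encoding, a linear fusion node and recovery threshold $k<P$ has
\[
k\ \ge\ m^{\lceil n/2\rceil}+m^{\lfloor n/2\rfloor}-1 .
\]
No bound on the cost of the master node is assumed.
\end{theorem}

When $m$ divides $N$, the $n$-matrix code~\cite[Theorem~4]{matdot} attains this threshold with separate linear encoding and a linear fusion node.

\begin{proof}
Keep $P=k+1$ workers. Choose an input $(\bD_0^{(1)},\dots,\bD_0^{(n)})$ at which no denominator vanishes, and substitute $\bD^{(j)}=\bD_0^{(j)}+\alpha_j\bX^{(j)}$ with $\alpha_j^2=0$. The $j$-th list of worker $i$ changes by $\alpha_j$ times a list of linear forms in $\bX^{(j)}$. Let $U_{ij}$ be their span, so that $\dim U_{ij}\le N^2/m$. In any response of worker $i$, the coefficient of $\alpha_1\cdots\alpha_n$ lies in $U_{i1}\otimes\cdots\otimes U_{in}$. In the desired output, this coefficient is $\bX^{(1)}\cdots\bX^{(n)}$.

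If $n$ is even, put $n'=n$. If $n$ is odd, put $n'=n+1$, introduce one more matrix of variables $\bX^{(n')}$, and let $U_{in'}$ be the space of all linear forms in it. Define
\[
U_i=\bigotimes_{j\text{ odd}}U_{ij},\qquad V_i=\bigotimes_{j\text{ even}}U_{ij},\qquad T=\tr\big(\bX^{(1)}\cdots\bX^{(n')}\big).
\]
Because the fusion node is linear, $T\in\sum_{i\ne j}U_i\otimes V_i$ for every $j$. Now
\[
T=\sum_{i_1,\dots,i_{n'}}\big(X^{(1)}_{i_1i_2}X^{(3)}_{i_3i_4}\cdots\big)\big(X^{(2)}_{i_2i_3}\cdots X^{(n')}_{i_{n'}i_1}\big),
\]
and each bracket determines all the indices. As a bilinear form between the odd and the even factors, $T$ therefore has rank $r=N^{n'}$. A form that vanishes on $U^\perp\times V^\perp$ has rank at most $\dim U+\dim V$, so every $0$-cover of $\F T$ has size at least $r$.

Apply Lemma~\ref{lem:main} with $\rho_0=0$, $x=Pr/m^{\lceil n/2\rceil}$ and $y=Pr/m^{\lfloor n/2\rfloor}$. Letting $J\to\infty$ and then $M\to\infty$ gives
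\[
\frac{Pr}{m^{\lceil n/2\rceil}+m^{\lfloor n/2\rfloor}}=\frac{xy}{x+y}\ge r .\qedhere
\]
\end{proof}

\section{TraceDot codes}\label{sec:tracedot}
For two matrices and $m=N^{o(1)}$, Corollary~\ref{cor:two}(b) shows that a cheap nonlinear fusion node cannot improve even the leading constant of the threshold. We now show that for three matrices it can improve the exponent. Let $H$ denote the binary entropy function.

\begin{theorem}\label{thm:tracedot}
Suppose that $\operatorname{char}\F\ne2$. Fix an odd $n\ge3$ and $0<\gamma<1/12$. For all large $N$ and all $2\le m\le N^{\gamma/n}$, there is a strategy for $n$ matrices with separate linear encoding and recovery threshold
\[
k=O\big(m^{(n+1)/2-\gamma}\log N\big),
\]
for any number of workers $P\ge k$. Counting all arithmetic operations, the fusion node uses at most $N^{2+7\gamma+H(6\gamma)+o(1)}$, and the master node uses at most $N^{2+\gamma+o(1)}$ per worker.
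\end{theorem}

The exponent of the fusion node tends to $2$ as $\gamma\to0$. Once $m\ge(\log N)^{2/\gamma}$, the threshold is below the bound of Theorem~\ref{thm:linear} by a factor $\Omega(m^{\gamma/2})$. We write $\bA,\bB,\bC$ for the first three matrices, and begin with the identity behind the construction.

\begin{example}[One partial trace]\label{ex:trace}
Split $\bA$ and $\bC$ into two row-blocks each, and $\bB$ into two column-blocks. The usual formula for $\bA\bB\bC$ involves all four pairs $(\bA_i,\bC_j)$. With $\mathbf S=\bA_0\bB_0+\bA_1\bB_1$, we have instead
\[
\bA\bB\bC=\begin{bmatrix}\mathbf S\bC_0\\ \mathbf S\bC_1\end{bmatrix}
+\begin{bmatrix}-\bA_1\bB_1\\ \bA_1\bB_0\end{bmatrix}\bC_0
+\begin{bmatrix}\bA_0\bB_1\\ -\bA_0\bB_0\end{bmatrix}\bC_1 .
\]
The last two terms involve only the pairs $(\bA_1,\bC_0)$ and $(\bA_0,\bC_1)$. The first term depends on $\bA\bB$ only through its partial trace $\mathbf S$, which has half the order. After many partial traces, such a term is cheap enough to leave to the fusion node. \hfill$\blacksquare$
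\end{example}

\subsection{A decomposition of the triple product}
Let $s=2^b$ be the least power of two with $s^2\ge8m$. Pad the matrices with zeros to the next power of two, and adjoin $\sqrt{-1}$ to $\F$ if necessary. Together these steps multiply storage by at most $8$ and operation counts by a constant. It is thus enough to treat $N=2^Ls$ and $\sqrt{-1}\in\F$, with each worker storing $N^2/s^2$ symbols of each matrix. For large $N$, we have $b\le\gamma L$.

Identify $\F^N$ with $(\F^2)^{\otimes L}\otimes\F^s$, and write $[L]=\{1,\dots,L\}$. Let $e_1,\dots,e_s$ be the coordinate projections of the last factor. For $l\in[L]$, let $\sigma_l^1,\sigma_l^2,\sigma_l^3$ act on the $l$-th factor by the Pauli matrices
\[
\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad
\begin{bmatrix}0&-\sqrt{-1}\\ \sqrt{-1}&0\end{bmatrix},\qquad
\begin{bmatrix}1&0\\0&-1\end{bmatrix}.
\]
The operators $\xi_l^a=\sigma_l^a\otimes\sigma_l^a$ on $\F^N\otimes\F^N$ commute, square to $1$, and satisfy $\xi_l^1\xi_l^2\xi_l^3=-1$. Let $\mathcal E$ be the algebra that they generate. It contains
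\[
\tau_l=\tfrac12\big(1+\xi_l^1+\xi_l^2+\xi_l^3\big),
\]
which swaps the two copies of the $l$-th factor. Put $\tau_S=\prod_{l\in S}\tau_l$.

For an operator $\Theta=\sum_j\bY_j\otimes\bZ_j$ and an $N\times N$ matrix $\bX$, define $\Theta[\bX]=\sum_j\bY_j\bX\bZ_j$. Then $1[\bX]=\bX$, and $\tau_S[\bX]$ is the partial trace of $\bX$ over the factors in $S$, tensored with the identity on those factors. We will use the rules
\begin{equation}\label{eq:rules}
\big(\Theta\cdot(\bY\otimes\bZ)\big)[\bX]=\Theta[\bY\bX]\,\bZ,\qquad
\Theta[\bX e_\beta]=\Theta[\bX]\,e_\beta\quad(\Theta\in\mathcal E).
\end{equation}

For $a\in\{1,2,3\}$, a set $K\subseteq[L]$ of size $b$, and $\nu\in\{\pm1\}^K$, the matrix $\pi^a_{K,\nu}=\prod_{l\in K}\frac12(1+\nu_l\sigma_l^a)$ is a projection of rank $N/s$. For a triple $\kappa=(a,\varsigma,K)$ with $\varsigma\in\{\pm1\}$, put
\begin{equation}\label{eq:Pi}
\Pi_\kappa=\prod_{l\in K}\frac{1+\varsigma\xi_l^a}{2}=\sum_{\nu\in\{\pm1\}^K}\pi^a_{K,\nu}\otimes\pi^a_{K,\varsigma\nu}.
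\end{equation}

\begin{lemma}\label{lem:decompose}
Let $d=\lceil6\gamma L\rceil$. There are a set $\mathcal K$ of at most $12Ls^{1-2\gamma}$ triples, operators $\Theta_\kappa\in\mathcal E$, and scalars $c_S$ such that
\[
1=\Theta_0+\sum_{\kappa\in\mathcal K}\Theta_\kappa\Pi_\kappa,\qquad\text{where }\ \Theta_0=\sum_{|S|\le d}c_S\,\tau_{[L]\setminus S}.
\]
\end{lemma}
\begin{proof}
The $\xi_l^a$ are simultaneously diagonalizable. Fix a joint eigenvector, and regard its eigenvalues $\bar\xi_l^a$ as the integers $\pm1$. For each $l$, either all three equal $-1$ and $\tau_l$ acts as $-1$, or exactly one equals $-1$ and $\tau_l$ acts as $1$. Let $w$ be the number of indices of the first kind. Then $\tau_{[L]}$ acts as $(-1)^w$, and
\begin{equation}\label{eq:count}
\sum_{a=1}^3\sum_{l=1}^L\bar\xi_l^a=L-4w .
\end{equation}

At most $d+1$ consecutive integers satisfy $|w-L/4|\le d/2$. By Newton interpolation, there is an integer-valued polynomial of degree at most $d$ that equals $(-1)^w$ at all of them. Write it as $\sum_{j\le d}p_j\binom wj$ with integers $p_j$, and define
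\[
\Theta_0=\tau_{[L]}\sum_{|S|\le d}p_{|S|}\prod_{l\in S}\frac{1-\tau_l}2 .
\]
Since $\tau_l^2=1$, this has the stated form. It acts as $(-1)^w\sum_jp_j\binom wj$, so $1-\Theta_0$ kills every joint eigenvector with $|w-L/4|\le d/2$.

For any other joint eigenvector,~\eqref{eq:count} gives an $a$ with $|\sum_l\bar\xi_l^a|>2d/3\ge4\gamma L$. So for some sign $\varsigma$, the set $\{l:\bar\xi_l^a=\varsigma\}$ has at least $(\frac12+2\gamma)L$ elements.

Because $b\le\gamma L$, a random $b$-subset of $[L]$ lies inside a given set of this size with probability at least $(\frac12+\gamma)^b$. Draw $\lceil L(\frac12+\gamma)^{-b}\rceil$ subsets independently. The probability that some set of this size contains none of them is at most $2^Le^{-L}<1$. Fix a draw for which this does not happen, and let $\mathcal K$ consist of all triples $(a,\varsigma,K)$ with $K$ drawn. Since $\log_2(1+2\gamma)\ge2\gamma$, we have $|\mathcal K|\le12Ls^{1-2\gamma}$.

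Every joint eigenvector is now killed by $1-\Theta_0$ or by some $1-\Pi_\kappa$. Hence $(1-\Theta_0)\prod_\kappa(1-\Pi_\kappa)=0$. Order $\mathcal K$ and put $\Theta_\kappa=(1-\Theta_0)\prod_{\kappa'<\kappa}(1-\Pi_{\kappa'})$. The sum $\sum_\kappa\Theta_\kappa\Pi_\kappa$ telescopes to $1-\Theta_0$.
\end{proof}

\subsection{The code}

\begin{construction}[TraceDot codes]\label{con:tracedot}
\mbox{}

\textbf{Splitting of input matrices}: Let $\bG=\bD^{(4)}\cdots\bD^{(n)}$, which is the identity if $n=3$. Split the inner dimension of each pair $\bD^{(2j)}\bD^{(2j+1)}$, $j\ge2$, into $s^2$ parts. This writes $\bG$ as a sum of $s^{n-3}$ terms $\bG_\lambda$, each using a $1/s^2$ fraction of each factor. Form three families of \emph{tasks}.
\begin{enumerate}
\item[1.] For $\kappa=(a,\varsigma,K)\in\mathcal K$, $\nu\in\{\pm1\}^K$, $1\le\alpha,\beta\le s$, and each $\lambda$, the matrix
\begin{equation}\label{eq:task}
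\Theta_\kappa\big[(\pi^a_{K,\nu}\bA e_\alpha)(e_\alpha\bB e_\beta)\big]\,\big(e_\beta\pi^a_{K,\varsigma\nu}\bC\big)\,\bG_\lambda .
\end{equation}
\item[2.] The $s^2$ terms of $\bA\bB$ obtained by splitting its inner dimension into $s^2$ parts.
\item[3.] The $s^{n-1}$ matrices $\bC_j\bG_\lambda$, where $\bC_j$ retains the $j$-th of $s^2$ row-blocks of $\bC$ and is zero elsewhere.
\end{enumerate}
Number the tasks $t=1,\dots,Q$. Each of the three parenthesized factors in~\eqref{eq:task} lies in a fixed space of dimension $N^2/s^2$. So every task has the form $f_t(z_t)$, where $f_t$ is a polynomial map of degree at most $n$, and $z_t$ lists $N^2/s^2$ linear forms in each input matrix.

\textbf{Master node (encoding)}: Choose distinct $\zeta_1,\dots,\zeta_Q\in\F$, and let $\ell_1,\dots,\ell_Q$ be their Lagrange basis polynomials. Put $z(x)=\sum_t\ell_t(x)z_t$. Choose distinct $x_1,\dots,x_P\in\F$, and give $z(x_i)$ to worker $i$.

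\textbf{Worker nodes}: Worker $i$ returns $\mathbf W(x_i)$, where $\mathbf W(x)=\sum_t\ell_t(x)f_t(z(x))$.

\textbf{Fusion node (decoding)}: From any $(n+1)(Q-1)+1$ responses, compute for $j=1,2,3$ the sum $\mathbf W_j$ of $\mathbf W(\zeta_t)$ over the tasks of family $j$. Output $\mathbf W_1+\Theta_0[\mathbf W_2]\,\mathbf W_3$.
\end{construction}

\begin{proof}[Proof of Theorem~\ref{thm:tracedot}]
The encoding is separate and linear, and it meets the storage bound. The polynomial $\mathbf W$ has degree at most $(n+1)(Q-1)$, so the stated number of responses determines it. Also $\mathbf W(\zeta_t)=f_t(z_t)$. Thus $\mathbf W_2=\bA\bB$ and $\mathbf W_3=\bC\bG$. Summing~\eqref{eq:task} and using~\eqref{eq:rules} and~\eqref{eq:Pi}, we obtain
\[
\mathbf W_1=\sum_{\kappa,\nu}\Theta_\kappa[\pi^a_{K,\nu}\bA\bB]\,\pi^a_{K,\varsigma\nu}\bC\bG=\sum_\kappa(\Theta_\kappa\Pi_\kappa)[\bA\bB]\,\bC\bG .
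\]
By Lemma~\ref{lem:decompose}, the output is $\bA\bB\bC\bG$. Finally, since $s^2<32m$,
\[
Q=|\mathcal K|s^n+s^2+s^{n-1}=O\big(Ls^{n+1-2\gamma}\big)=O\big(m^{(n+1)/2-\gamma}\log N\big).
\]
The operation counts are established next.
\end{proof}

\subsection{Complexity analyses of TraceDot codes}
The assumption $m\le N^{\gamma/n}$ gives $s\le N^\gamma$ and $Q\le N^{\gamma+o(1)}$.

\textbf{Encoding complexity}: Each $\pi^a_{K,\nu}$ is conjugate to a coordinate projection by a Kronecker product of $2\times2$ matrices. So each $z_t$ takes $O(N^2\log N)$ operations, and a share takes $O(QN^2\log N)\le N^{2+\gamma+o(1)}$.

\textbf{Decoding complexity}: Each $\mathbf W_j$ is a linear combination of the responses, at cost $O(QN^2)$. For $|S|\le d$, the matrix $\tau_{[L]\setminus S}[\mathbf W_2]$ is an identity matrix tensored with a matrix of order at most $2^ds$. Computing it and multiplying it by $\mathbf W_3$ takes $O(2^dsN^2)$ operations. There are at most $2^{LH(d/L)}$ sets $S$. The total is at most $N^{2+7\gamma+H(6\gamma)+o(1)}$, without any use of fast matrix multiplication.

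\textbf{Each worker's computational cost}: In coordinates, every task of the first family has the form $\Psi_t(\tilde\bA\tilde\bB)\,\tilde\bC\,\tilde\bD^{(4)}\cdots\tilde\bD^{(n)}$, and only the linear map $\Psi_t$ depends on $t$. A worker can combine these maps before doing the remaining multiplications, and can treat the other two families likewise. For $\Theta\in\mathcal E$, the map $\bX\mapsto\Theta[\bX]$ is diagonal when $\bX$ is expanded in Kronecker products of Pauli and identity matrices, so it costs $O(N^2\log N)$. With schoolbook multiplication, a worker thus uses $O(N^3/m+QN^2\log N)$ operations.

\textbf{Communication cost}: Each worker receives at most $nN^2/m$ symbols and returns $O(N^2)$.

\subsection{Why do TraceDot codes exceed the limit of Theorem~\ref{thm:linear}?}
For $n=3$, the term $m^2$ in Theorem~\ref{thm:linear} arises because the workers must together span all products of an entry of $\bA$ with an entry of $\bC$. The term $\Theta_0[\bA\bB]\bC$ is cheap once $\bA\bB$ is known. Yet subtracting it from $\bA\bB\bC$ leaves a trilinear map that needs only pairs of rows of $\bA$ and $\bC$ whose binary indices are atypically correlated, in one of three bases. Fewer workers suffice to cover these pairs.

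\section{Discussion and Future Work}
For two square matrices and fixed $m$, we have shown that no algebraic strategy with negligible central cost improves on the threshold of MatDot codes. For longer products, the code of~\cite{matdot} is exactly optimal under separate encoding and linear fusion. For odd $n$ and suitably growing $m$, it is not optimal even in order once a cheap nonlinear fusion node is allowed. Several questions remain.
\begin{itemize}
\item The factor $\log N$ makes Theorem~\ref{thm:tracedot} ineffective for fixed $m$. Is the $n$-matrix code optimal among separately encoded strategies when $m$ is fixed and $\mu=o(R(N))$?
\item The gain $\gamma$ is small when the fusion node is nearly quadratic, and we have not tried to optimize it. What is the true trade-off, and is there any gain for even $n\ge4$?
\item For $k=2m-2$, the constant in Theorem~\ref{thm:two} is $\exp(-O(m\log^2m))$. Can it be made polynomial in $1/m$?
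\end{itemize}

\appendix[Proof of Lemma~\ref{lem:main}]
We first isolate the part of each worker's computation that the other workers can reproduce. We then show how to improve a nested family of covers of these parts, and iterate.

\emph{Step 1: the redundant parts.} Define
\[
\cW_i=(U_i\otimes V_i)\cap\Big(\cG+\sum_{j\ne i}U_j\otimes V_j\Big).
\]
If $w_j\in U_j\otimes V_j$ and $\sum_jw_j\in\cG+\cT$, then~\eqref{eq:redundant} shows that each $w_j$ lies in $\cW_j$. Applying this to an expression for an element of $\cW_i$, or of $\cT$, gives
\begin{equation}\label{eq:W}
\cW_i\subseteq\cG+\sum_{j\ne i}\cW_j,\qquad\cT\subseteq\cG+\sum_j\cW_j .
\end{equation}

\emph{Step 2: chains.} A \emph{$\rho$-chain} consists of $\rho$-covers $(U_i^l,V_i^l)$ of $\cW_i$, for all $i$ and $0\le l\le M$, such that
\[
U_i=U_i^0\supseteq U_i^1\supseteq\dots\supseteq U_i^M=0,\qquad0=V_i^0\subseteq V_i^1\subseteq\dots\subseteq V_i^M=V_i .
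\]
Put
\[
x_l=\sum_i\dim U_i^l,\qquad y_l=\sum_i\dim V_i^l,\qquad c_l=lx_l+(M-l)y_l .
\]
Note that $c_0=c_M=0$. The \emph{cost} of the chain is $\sum_lc_l$. Let $\Psi(\rho)\ge0$ be the least cost of a $\rho$-chain.

Both $(U_i,0)$ and $(0,V_i)$ are $0$-covers of $\cW_i$. Use the first at the levels where $lx\le(M-l)y$, and the second at the others. Since the trapezoidal rule underestimates the integral of a concave function,
\begin{equation}\label{eq:start}
\Psi(\rho)\le\sum_{l=0}^M\min\{lx,(M-l)y\}\le\frac{M^2}2\cdot\frac{xy}{x+y}.
\end{equation}

For Steps 3--5, fix $\rho$ with $\rho_0\le\rho\le(P+2)^{J-1}\rho_0$, and a $\rho$-chain of least cost. Put
\[
U^l=\sum_iU_i^l,\qquad V^l=\sum_iV_i^l,\qquad u_l=\dim U^l,\qquad v_l=\dim V^l .
\]
By~\eqref{eq:W}, the pair $(U^l,V^l)$ is a $(P+1)\rho$-cover of $\cT$. Hence
\begin{equation}\label{eq:size}
u_l+v_l\ge r\qquad(0\le l\le M).
\end{equation}

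\emph{Step 3: a consequence of minimality.} For $1\le l\le M-1$, we have
\[
c_{l-1}\le(l-1)x_l+(M-l+1)y_l=c_l-x_l+y_l .
\]
This is trivial for $l=1$. For $l\ge2$ it holds because level $l-1$ could be replaced by a copy of level $l$. Multiplying by $M-l$ and substituting $(M-l)y_l=c_l-lx_l$ gives
\[
Mx_l\le(M-l+1)c_l-(M-l)c_{l-1}.
\]
Summed over $1\le l\le M-1$, the right side equals $2\Psi(\rho)$. Therefore
\begin{equation}\label{eq:sumx}
\sum_{l=0}^{M-1}x_l\le x+\frac2M\Psi(\rho).
\end{equation}

\emph{Step 4: a new cover between consecutive levels.} Fix $l$ with $1\le l\le M$, and define
\[
G_i=U^l+\sum_{j<i}U_j^{l-1},\qquad H_i=V^{l-1}+\sum_{j>i}V_j^l .
\]
The pair $(G_i,H_i)$ contains $(U_j^{l-1},V_j^{l-1})$ for $j<i$, and $(U_j^l,V_j^l)$ for $j>i$. So it is a $\rho$-cover of each $\cW_j$ with $j\ne i$. By~\eqref{eq:W}, it is a $P\rho$-cover of $\cW_i$. Put
\[
\tilde U_i^l=U_i^{l-1}\cap G_i,\qquad\tilde V_i^l=V_i^l\cap H_i .
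\]
These spaces satisfy
\begin{equation}\label{eq:nested}
U_i^{l-1}\supseteq\tilde U_i^l\supseteq U_i^l,\qquad V_i^{l-1}\subseteq\tilde V_i^l\subseteq V_i^l .
\end{equation}
Lemma~\ref{lem:uncross}, applied to $(G_i,H_i)$ and $(U_i^{l-1},V_i^{l-1})$, shows that $(\tilde U_i^l,H_i)$ is a $(P+1)\rho$-cover of $\cW_i$. Applied to this pair and $(U_i^l,V_i^l)$, it shows that $(\tilde U_i^l,\tilde V_i^l)$ is a $(P+2)\rho$-cover of $\cW_i$.

Since $G_{i+1}=G_i+U_i^{l-1}$, we have
\[
\dim\tilde U_i^l=\dim U_i^{l-1}-(\dim G_{i+1}-\dim G_i).
\]
The differences telescope from $G_1=U^l$ to $G_{P+1}=U^{l-1}$. The same computation applies to $H_{i-1}=H_i+V_i^l$, from $H_P=V^{l-1}$ to $H_0=V^l$. Thus
\begin{equation}\label{eq:dims}
\tilde x_l:=\sum_i\dim\tilde U_i^l=x_{l-1}-(u_{l-1}-u_l),\qquad
\tilde y_l:=\sum_i\dim\tilde V_i^l=y_l-(v_l-v_{l-1}).
\end{equation}

\emph{Step 5: the recursion.} Keep levels $0$ and $M$, and use the new covers at levels $1,\dots,M-1$. By~\eqref{eq:nested}, this is a $(P+2)\rho$-chain. Add the nonnegative term $M\tilde x_M$ to its cost. Using~\eqref{eq:dims} and $x_M=u_M=y_0=v_0=0$, summation by parts gives
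\[
\Psi\big((P+2)\rho\big)\le\sum_{l=1}^M\big(l\tilde x_l+(M-l)\tilde y_l\big)=\Psi(\rho)+\sum_{l=0}^{M-1}x_l-\sum_{l=0}^{M-1}(u_l+v_l).
\]
By~\eqref{eq:size} and~\eqref{eq:sumx}, the right side is at most $(1+2/M)\Psi(\rho)+x-Mr$. With $\Psi^*=\frac{M^2}2(r-x/M)$, this reads
\[
\Psi\big((P+2)\rho\big)-\Psi^*\le(1+2/M)\big(\Psi(\rho)-\Psi^*\big).
\]

Apply this inequality for $\rho=(P+2)^j\rho_0$ with $j=0,\dots,J-1$. Since costs are nonnegative, we get $-\Psi^*\le(1+2/M)^J(\Psi(\rho_0)-\Psi^*)$, that is,
\[
\Psi(\rho_0)\ge\big(1-(1+2/M)^{-J}\big)\Psi^* .
\]
Comparison with~\eqref{eq:start} proves the lemma. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{dean} J. Dean and L. A. Barroso, ``The tail at scale,'' \emph{Commun. ACM}, vol.~56, no.~2, 2013.
\bibitem{abft} K.-H. Huang and J. A. Abraham, ``Algorithm-based fault tolerance for matrix operations,'' \emph{IEEE Trans. Comput.}, vol.~C-33, no.~6, 1984.
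\bibitem{lee} K. Lee, M. Lam, R. Pedarsani, D. Papailiopoulos, and K. Ramchandran, ``Speeding up distributed machine learning using codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~3, 2018.
\bibitem{poly} Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, ``Polynomial codes: an optimal design for high-dimensional coded matrix multiplication,'' arXiv:1705.10464, 2017.
\bibitem{matdot} S. Dutta, M. Fahim, F. Haddadpour, H. Jeong, V. Cadambe, and P. Grover, ``On the optimal recovery threshold of coded matrix multiplication,'' arXiv:1801.10292, 2018.
\bibitem{entangled} Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, ``Straggler mitigation in distributed matrix multiplication: Fundamental limits and optimal coding,'' arXiv:1801.07487, 2018.
\bibitem{makkonen} O. Makkonen and C. Hollanti, ``General framework for linear secure distributed matrix multiplication with Byzantine servers,'' arXiv:2205.07052, 2022.
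\bibitem{approx} H. Jeong, A. Devulapalli, V. R. Cadambe, and F. Calmon, ``$\epsilon$-approximate coded matrix multiplication is nearly twice as efficient as exact multiplication,'' arXiv:2105.01973, 2021.
\bibitem{chain} J. G\'omez-Vilardeb\`o, ``Multivariate polynomial codes for efficient matrix chain multiplication in distributed systems,'' arXiv:2601.08708, 2026.
\bibitem{strassen} V. Strassen, ``Vermeidung von Divisionen,'' \emph{J. Reine Angew. Math.}, vol.~264, 1973.
\bibitem{fortin} M. Fortin and C. Reutenauer, ``Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank,'' \emph{S\'em. Lothar. Combin.}, vol.~52, 2004.
\bibitem{hn} G. Harder and M. S. Narasimhan, ``On the cohomology groups of moduli spaces of vector bundles on curves,'' \emph{Math. Ann.}, vol.~212, 1975.
\bibitem{alman} J. Alman and R. Williams, ``Probabilistic rank and matrix rigidity,'' in \emph{Proc. ACM STOC}, 2017.
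\bibitem{lagrange} Q. Yu, S. Li, N. Raviv, S. M. M. Kalan, M. Soltanolkotabi, and A. S. Avestimehr, ``Lagrange coded computing: Optimal design for resiliency, security, and privacy,'' in \emph{Proc. AISTATS}, 2019.
\bibitem{bcs} P. B\"urgisser, M. Clausen, and M. A. Shokrollahi, \emph{Algebraic Complexity Theory}. Springer, 1997.
\bibitem{openai1} OpenAI, ``An upper bound of 9/4 for the matrix multiplication exponent,'' preprint, Oct. 2026.
\bibitem{openai2} OpenAI, ``The matrix multiplication exponent is nine fourths,'' preprint, Nov. 2026.
\bibitem{flanders} H. Flanders, ``On spaces of linear transformations with bounded rank,'' \emph{J. London Math. Soc.}, vol.~37, 1962.
\end{thebibliography}

\end{document}
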